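# The two-sided link method: when mutual information is bounded, a bounded number of unpaired experiments can link two measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the measurement linkage problem of Loper et al. A cell has a type $X$ under one technique and a type $Y$ under another, and only one of them can be recorded. Suppose each technique has at most $n$ types and both marginal distributions are known. How many subpopulations must we measure to estimate $\mathbb P(X\in A,Y\in B)$ within $\epsilon$, for all sets $A,B$ at once?

The Markov link method selects subpopulations through $X$. We show that this requires $\Omega(n)$ subpopulations for a small constant $\epsilon$, even with unlimited data and at most one bit of mutual information. The answer changes if arbitrary subpopulations can be selected through *either* measurement. We give a randomized, nonadaptive design whose number of subpopulations is polynomial in $1/\epsilon$ and in a bound on the mutual information, and does not depend on $n$. Its confidence intervals remain valid if that bound is wrong.

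If the joint distribution is at most $D$ times the product of its marginals, then $\epsilon^{-2}$ subpopulations and $n\epsilon^{-2}$ measured cells suffice, up to powers of $\log(D/\epsilon)$. With $D$ replaced by $n$, this holds for every joint distribution. For $D\ge2$ and $n\ge\epsilon^{-2}$ both counts are optimal up to those factors, and the cell count is the one that paired measurements would require.

## Significance Statement

Two techniques that each destroy their specimen cannot be compared cell by cell. They can be compared across subpopulations, but each subpopulation costs an experiment, and modern taxonomies contain thousands of types. We prove that when cells can be sorted freely by either property, the number of experiments needed can be bounded by how much information the techniques share, however fine the taxonomies are.

## Introduction

Consider a neuron whose transcriptomic type or morphological type can be recorded, but not both. Loper et al. [1] proposed a way to relate the two. Their Markov link method (MLM) gathers several subpopulations and assumes that the *link* $g(y|x)$, the distribution of morphology given transcriptome, is the same in each. Every subpopulation then imposes linear equations on $g$.

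The difficulty is the number of subpopulations. Loper et al. prove that about $\log_2 n$ suffice when the link is a permutation of $n$ types. For noisier links they find that a few subpopulations leave much of the link undetermined, and they recommend gathering more. This raises a basic question of design. Without assuming that the link is deterministic, sparse or of low rank, must the number of experiments grow with the number of types?

Within the MLM it must. Our main result is that it need not, once we also select by the second measurement and choose the subpopulations at random. The number of experiments can then be bounded in terms of the mutual information alone.

The link is still not identified by such a design. Whichever subpopulations are drawn, very different links can fit them equally well. But those alternatives depend on the draw, while the true link was fixed beforehand. As in a randomized trial, our guarantees hold over the randomness of the design.

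We first describe the method and its guarantees, and then discuss earlier work. The appendices contain the exact construction, the theorem statements and the proofs.

## 1 The two-sided link method

Let $P$ be the joint distribution of $(X,Y)$, with known marginals $\mu$ and $\nu$ on at most $n$ types each. The link is $g(y|x)=P(x,y)/\mu(x)$. We allow two kinds of selection procedure.

- An *$X$-procedure* keeps a cell with a probability that depends only on $X$. We then record $Y$ for each kept cell.
- A *$Y$-procedure* keeps a cell with a probability that depends only on $Y$. We then record $X$.

The first kind satisfies the Markov link assumption of [1], and the second satisfies its mirror image. Genetic labels motivate the first kind. Retrograde tracers [2] and image-based sorting [3] motivate the second.

We pass a Poisson number of cells through each procedure. An $X$-procedure is thus a function $s(x)\ge0$, and it returns independent counts

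$$
\operatorname{Poisson}\Big(\sum_x s(x)P(x,y)\Big),\qquad\text{one for each }y. \tag{1}
$$

A $Y$-procedure is defined symmetrically. We assume that any $s$ can be implemented. We count the cells that are measured, and not those that are discarded.

We measure error in the *cut norm*,

$$
\|\hat P-P\|_\square=\max_{A,B}\big|\hat P(A\times B)-P(A\times B)\big|.
$$

It controls every question of the form "what fraction of cells have a transcriptomic type in $A$ and a morphological type in $B$?", including questions chosen after seeing the data. With paired measurements, order $n/\epsilon^2$ cells give error $\epsilon$, by Hoeffding's inequality and a union bound.

The method has three steps.

1. **Sample and pool.** Draw nested random lists of $X$-types, and use random pools from each list as procedures. Long lists find strong associations between individual types. Short lists capture diffuse associations.
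2. **Decode.** For each $y$, find the listed types that contribute most to it, and estimate their contributions. This gives a noisy table supported on the sampled rows. The $Y$-procedures give a second table, supported on sampled columns.
3. **Combine.** The first table is reliable when tested against functions of $X$ that are spread over many types, because a random sample of rows represents them well. The second table supplies a subspace of such functions. The same holds with the roles exchanged. We split both function spaces by degree of spread and use the more reliable table on each pair of pieces.

Appendix A specifies these steps.

## 2 Mathematical results

Loper et al. ask for three properties: an estimator that converges, intervals that concentrate, and intervals that cover the truth. We obtain finite-sample forms of all three for the probabilities $P(A\times B)$.

### 2.1 What two-sided selection achieves

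Fix an accuracy $\epsilon$ and a failure probability $\delta$. Our designs use at most

$$
C\lambda^8\epsilon^{-2}\ \text{ procedures}\qquad\text{and}\qquad Cn\lambda^9\epsilon^{-2}\ \text{ measured cells in expectation}, \tag{2}
$$

where $C$ is an absolute constant. There are two choices of $\lambda$.

**Bounded mutual information (Theorem 1).** Take $\lambda=(I+\log\frac1{\epsilon\delta})/\epsilon$. With probability at least $1-\delta$, the method's intervals cover every $P(A\times B)$, whatever $P$ is. If the mutual information is at most $I$, then on the same event the intervals have length at most $\epsilon$ and the estimate has cut-norm error at most $\epsilon$.

**Bounded density ratio (Theorem 2).** Take $\lambda=\log\frac D{\epsilon\delta}$. If $P(x,y)\le D\mu(x)\nu(y)$, the error is at most $\epsilon$ with probability at least $1-\delta$, in an operator norm that dominates the cut norm. The design with $D=n$ works for every $P$. For uniform marginals, the same bound gives every entry $g(y|x)$ within $\epsilon$.

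### 2.2 What cannot be avoided

Appendix C shows that each ingredient is needed.

- *Both kinds of selection.* With $L_X$ and $L_Y$ procedures of the two kinds, each at most $n/12$, the worst-case error is at least $c(1+\min\{L_X,L_Y\})^{-1/2}$. This holds for adaptive designs with unlimited data, already at $D=2$. The MLM is the case $L_Y=0$.
- *Enough cells.* With $N$ measured cells the worst-case error is at least $c\min\{1,\sqrt{n/N}\}$, even if both types of every cell are revealed.
- *Dependence on information.* At small fixed accuracy, with $n\ge2^I$ and $n\cdot\operatorname{poly}(I)$ cells, at least order $I/\log I$ procedures are needed.
- *Randomization.* Any fixed list of $o(n)$ procedures fails to distinguish two links at constant cut distance.

The first two bounds match Theorem 2 up to its logarithmic factors.

## 3 Relation to prior work

The problem and the use of selection procedures come from [1]. Later work on unpaired data from several subpopulations obtains guarantees under structural assumptions, such as a deterministic invertible link [4] or linear and sparse effects [5].

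Without sampling noise, a procedure is a matrix-vector product with $P$ or its transpose. Separations between one-sided and two-sided products are known for other tasks [6], and the limits of working without the transpose are studied in [7]. Such products have been used to approximate a matrix by a member of a structured family [8, 9]. Jambulapati et al. [10] recover spectral approximations of graph Laplacians by an iterative scheme. These results assume noiseless access. Our aims are a number of products that does not depend on the dimension, and a guarantee under the Poisson noise of about $n$ cells per product.

The closest dimension-free results approximate a matrix from a sample of its rows and columns, as in the work of Frieze and Kannan on the cut norm [11] and in CUR decompositions [12]. One row or column reveals only one block of a link with $D$ diagonal blocks. Such sampling therefore has a cost polynomial in $D$, whereas ours is polynomial in $\log D$.

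Several ingredients are borrowed. Nested subsampling by magnitude is due to Indyk and Woodruff [13]. Our screening rule is the usual one from group testing and the Count-Min sketch [14]. Regularized matrix concentration for uniformly sampled columns is used as in Bach [15]. Cutting off the information density near $I/\epsilon$ is the idea behind the substate theorem [16]. The lower bounds use a Gaussian argument from information-based complexity [17] and the methods of Assouad and Fano.

## 4 Conclusion and future work

With selection through one measurement, a general link requires a number of experiments proportional to the number of types. With randomized selection through both, a number depending only on mutual information, accuracy and confidence is enough. For planning experiments, the lesson is that worst-case accuracy is limited by the scarcer kind of procedure.

The result has limits. Its constants and logarithmic powers are large, so for the hundred or so types in [1] it is cheaper to select each type separately. Real sorters cannot implement arbitrary pools. The guarantee does not give each conditional distribution $g(\cdot|x)$ in total variation. Finally, at fixed accuracy our bounds on the number of procedures leave a gap between $I/\log I$ and $I^8$. Closing this gap, and treating restricted libraries of markers, are natural next steps.

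## A Exact details of the two-sided link method

### A.1 Notation

Pad both alphabets to exactly $n$ types. The letters $C,c$ denote positive absolute constants, which may change between lines. Logarithms are natural unless marked, and the mutual information $I(X;Y)$ is in bits. Put

$$
\alpha=\tfrac12\big(\mu+\tfrac1n\big),\qquad \beta=\tfrac12\big(\nu+\tfrac1n\big),\qquad G(x,y)=\frac{P(x,y)}{2\alpha(x)\beta(y)}.
$$

Then, reading $0/0$ as $0$,

$$
\sum_x\alpha(x)G(x,y)\le1,\qquad \sum_y\beta(y)G(x,y)\le1,\qquad G\le2\min\Big\{n,\frac P{\mu\nu}\Big\}. \tag{3}
$$

A signed table $Q$ defines a bilinear form $Q(u,v)=\sum_{x,y}Q(x,y)u(x)v(y)$. Let $\|Q\|$ be its norm on $L^2(\alpha)\times L^2(\beta)$, so that $\|Q\|_\square\le\|Q\|$. We call $Q/(\alpha\beta)$ the *kernel* of $Q$. By (3) and Cauchy–Schwarz, a table whose kernel is bounded in absolute value by $G$ has norm at most 1.

The inputs are $\epsilon,\delta\in(0,\frac12]$, an integer $J\ge1$, and weights $\omega_0,\dots,\omega_J\in[0,1]$ with $\omega_J=0$. Set

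$$
b=\Big\lceil C_2\Big(J+\log\frac1{\epsilon\delta}\Big)\Big\rceil,\qquad k=\Big\lceil\frac{C_1b^5}{\epsilon^2}\Big\rceil,\qquad p=\frac1{64b},\qquad M_j=b\,2^j.
$$

Here $C_1$, and then $C_2$, are sufficiently large absolute constants.

### A.2 One repetition

**Sample.** Draw $x_1,\dots,x_{M_J}$ independently from $\alpha$. Level $j\in\{0,\dots,J\}$ uses the first $M_j$ indices. At each level draw $p^{-2}$ *screening pools* and $p^{-2}$ *estimation pools*. Each pool $T$ contains each index $i\le M_j$ independently with probability $p$.

**Measure.** For a pool $T$ at level $j$, run the $X$-procedure

$$
s(x)=\frac{n\cdot\#\{i\in T:x_i=x\}}{p\,2^j\alpha(x)}.
$$

Averaged over the design, it measures at most $2nb$ cells. Thin the count at $y$ by keeping each cell with probability $1/(2n\beta(y))\le1$, and multiply the result by $p$. By (1) we obtain

$$
\xi_T(y)\sim p\cdot\operatorname{Poisson}\Big(p^{-1}\sum_{i\in T}a_i\Big),\qquad a_i=2^{-j}G(x_i,y). \tag{4}
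$$

**Screen.** For $j\ge1$, let $H_j(y)$ be the set of $i\le M_j$ such that $\xi_T(y)\ge\frac12$ for every level-$j$ screening pool containing $i$. Let $H_0(y)=\{1,\dots,M_0\}$. Let $\tau(i,y)$ be the largest $j$ with $i\in H_j(y)$, if there is one.

**Estimate.** Let $i\in H=H_j(y)$. Average $\xi_T(y)$ over the level-$j$ estimation pools with $T\cap H=\{i\}$ to get $\bar\xi_i$. Average over those with $T\cap H=\emptyset$ to get $\bar\xi_\emptyset$. Set

$$
\hat a_i=\min\{6,\bar\xi_i\}-\min\{6,\bar\xi_\emptyset\},
$$

or $\hat a_i=0$ if either average has fewer than $b$ terms. For $j<J$ and $i\le M_j$, define

$$
z_{ji}(y)=\begin{cases}\omega_j2^j\hat a_i&\text{if }\tau(i,y)=j\text{ and }|H_j(y)|\le32b,\\0&\text{otherwise.}\end{cases}
$$

Since $|\hat a_i|\le6$, we always have

$$
\frac1{M_j}\sum_i|z_{ji}(y)|\le192,\qquad \frac1{M_j^2}\sum_iz_{ji}(y)^2\le\frac{1152}b. \tag{5}
$$

**Assemble.** Let $\kappa=102$. Define maps from $L^2(\alpha)$ and $L^2(\beta)$ to Euclidean $\mathbb R^{M_j}$ by

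$$
S_ju=\frac{(u(x_i))_i}{\sqrt{M_j}},\qquad F_jv=\frac{(\langle z_{ji},v\rangle_\beta)_i}{\kappa\sqrt{M_j}}.
$$

If $\|F_j\|>1$, *reset* all the $z_{ji}$ at that level, and hence $F_j$, to zero. The output is the table $Z=\sum_{j<J}Z_j$, where $Z_j(u,v)=\kappa\langle S_ju,F_jv\rangle$.

### A.3 Combining the two sides

Run $k$ independent repetitions, indexed by $t$. Let $\bar Z_j$ and $\bar Z$ be the averaged tables. On $L^2(\beta)$ define

$$
\Sigma^Y=\frac1k\sum_{t=1}^k\sum_{j<J}\frac{F_{tj}^*F_{tj}}{M_j}.
$$

By (5) and $J\le b$, the kernel of $\Sigma^Y$ is at most 1 on the diagonal. Its eigenvalues $\sigma_r$ and orthonormal eigenfunctions $\phi_r$ therefore satisfy $\sum_r\sigma_r\phi_r(y)^2\le1$ for every $y$. In particular $\sigma_r\le1$.

Let $\mathcal M=\{1,2,4,\dots,m^*\}$, where $m^*$ is the first power of two that is at least $kM_J$. Our parameters give $|\mathcal M|\le b$. For $m\in\mathcal M$, let $\Pi_m^Y$ be the spectral projection for eigenvalues in $(\frac1{2m},\frac1m]$. Let $\Pi_\infty^Y$ project onto the remaining eigenspaces. Cauchy–Schwarz gives

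$$
\|v\|_\infty^2\le2m\|v\|_\beta^2\qquad\text{on the range of }\Pi_m^Y. \tag{6}
$$

Independently, do everything again with $X$ and $Y$ exchanged. This gives a table $\bar Z'$, again indexed by $(x,y)$, and projections $\Pi_m^X$ on $L^2(\alpha)$. The estimator is

$$
\hat P(u,v)=2\sum_{m\in\mathcal M}\Big[\bar Z\big(\Pi_m^Xu,\ \Pi_{\ge m}^Yv\big)+\bar Z'\big(\Pi_{>m}^Xu,\ \Pi_m^Yv\big)\Big], \tag{7}
$$

where $\Pi_{\ge m}$ and $\Pi_{>m}$ are sums of projections that include the index $\infty$.

Every procedure is chosen before any data are seen. There are $4k(J+1)p^{-2}\le Cb^8/\epsilon^2$ of them, and together they measure at most $Cnb^9/\epsilon^2$ cells in expectation.

## B Consistency results

Fix the marginals $\mu,\nu$ and $\epsilon,\delta\in(0,\frac12]$. Probabilities below are over both the design and the counts.

**Theorem 1.** *Let $I\ge0$ and $\lambda=(I+\log\frac1{\epsilon\delta})/\epsilon$. There is a randomized nonadaptive design obeying (2), with an estimator $\hat P$ of total mass $\hat m$, that has the following property. For every $P$ with marginals $\mu,\nu$, with probability at least $1-\delta$,*

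$$
\hat P(A\times B)-\frac\epsilon8\ \le\ P(A\times B)\ \le\ \hat P(A\times B)+1-\hat m+\frac\epsilon4\qquad\text{for all }A,B.
$$

*If $I(X;Y)\le I$, then on the same event these intervals have length at most $\epsilon$, and $\|\hat P-P\|_\square\le\epsilon$.*

**Theorem 2.** *Let $D\ge2$ and $\lambda=\log\frac D{\epsilon\delta}$. There is a randomized nonadaptive design obeying (2) such that $\|\hat P-P\|\le\epsilon$ with probability at least $1-\delta$, for every $P$ with marginals $\mu,\nu$ and $P\le D\mu\nu$. If $D\ge n$, the condition $P\le D\mu\nu$ may be dropped.*

The table $\hat P$ may have negative entries. Replacing it by a nearest probability table at most doubles the error. Taking $\delta=\epsilon$ then gives expected cut-norm error at most $3\epsilon$.

Both theorems follow from one estimate. Let $j^*(x,y)$ be the largest $j\in\{1,\dots,J\}$ with $G(x,y)\ge2^j$, or $0$ if there is none. Define

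$$
P^*(x,y)=\omega_{j^*(x,y)}P(x,y),\qquad \Delta=\max_{x,y}\ \max_{j^*\le j\le\min\{J,\,j^*+3\}}|\omega_j-\omega_{j^*}|.
$$

We will show that, for every $P$, with probability at least $1-\delta$,

$$
\|\hat P-P^*\|\le\frac\epsilon{16}+C\Delta\log b. \tag{8}
$$

Call a quantity *negligible* if it is at most $C(2^Jbk)^Ce^{-b/C}$ for an absolute constant $C$. Negligible quantities remain so after taking square roots or multiplying by fixed powers of $2^Jbk$. A large enough $C_2$ makes each one that occurs below smaller than $\epsilon\delta/100$. No union bound will range over the $n$ types.

### B.1 One repetition is nearly unbiased

**Lemma 1.** *The norm $\|\mathbb EZ-P^*/2\|$ is at most $\Delta$ plus a negligible quantity. The same holds for $Z'$.*

*Proof.* The table $P^*$ is defined symmetrically, so it suffices to treat $Z$.

*Screening.* Fix $y$. Let $\mathcal G(y)$ be the event that the following hold at every level, with $a_i$ as in (4):

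1. $\sum_{i\le M_j}\min\{a_i,1\}\le4b$;
2. $a_i\ge1$ implies $i\in H_j(y)$;
3. for $j\ge1$, $a_i\le\frac18$ implies $i\notin H_j(y)$.

We claim that $\mathcal G(y)$ fails with negligible probability, even conditionally on $x_1$.

By (3), the terms with $i\ge2$ in condition 1 have total mean at most $b$. They are independent and lie in $[0,1]$, so their sum exceeds $3b$ with probability at most $e^{(e-1)b-3b}\le e^{-b}$. The first term adds at most 1.

A pool containing an index with $a_i\ge1$ has $\xi_T<\frac12$ with probability at most $e^{-1/(8p)}=e^{-8b}$. This handles condition 2.

For condition 3, suppose condition 1 holds and $a_i\le\frac18$. A pool contains $i$ with probability $p$. The sum of $\min\{a_{i'},1\}$ over its other members has mean at most $4bp=\frac1{16}$, so it is at most $\frac18$ with probability at least $\frac12$. In that case $\xi_T$ has mean at most $\frac14$, and is below $\frac12$ with probability at least $\frac12$. Each screening pool thus excludes $i$ with probability at least $p/4$. The chance that none does is at most $e^{-16b}$. A union bound over levels, indices and pools proves the claim.

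On $\mathcal G(y)$ we have $|H_j(y)|\le32b$. The indices outside $H_j(y)$ have $a_i<1$, and these $a_i$ sum to at most $4b$. Conditions 2 and 3 also give

$$
j^*(x_1,y)\le\tau(1,y)\le j^*(x_1,y)+3. \tag{9}
$$

*Estimation.* Condition on the sampled types and on all screening pools and counts. Suppose that $\mathcal G(y)$ holds and $\tau(1,y)=j<J$. Write $H=H_j(y)$. Since $1\notin H_{j+1}(y)$, we have $a_1<2$ at level $j$.

As $(1-p)^{32b}\ge\frac12$, an estimation pool enters each of the two averages with probability at least $p/2$. Each average therefore has at least $b$ terms, except with probability $e^{-4b}$.

Now condition also on all the intersections $T\cap H$, and suppose both averages have at least $b$ terms. The sets $T\setminus H$ remain independent and identically distributed, so $\mathbb E(\bar\xi_1-\bar\xi_\emptyset)=a_1$. For a pool in either average,

$$
\mathbb Ee^{\xi_T}\le\mathbb E\exp\Big(2\sum_{i\in T}a_i\Big)\le e^4\prod_{i\notin H}(1+7pa_i)\le e^5.
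$$

Hence either average exceeds $6+w$ with probability at most $e^{-b(1+w)}$, for $w\ge0$. Capping it at 6 changes its mean by at most $e^{-b}$. Removing the second conditioning, the mean of $\hat a_1$ is within $Ce^{-b}$ of $a_1$.

*The mean before resets.* The functions $z_{ji}$ depend only on levels $j$ and above. The construction at those levels is invariant in law under permutations of $\{1,\dots,M_j\}$. Hence $\mathbb EZ$ has kernel

$$
K(x,y)=\mathbb E\Big[\sum_{j<J}z_{j1}(y)\ \Big|\ x_1=x\Big].
$$

Only the term $j=\tau(1,y)$ can be nonzero, and it is at most $6\cdot2^J$ in absolute value. The preceding steps, (9), and $\omega_J=0$ give

$$
|K-\omega_{j^*}G|\le\Delta G+\eta(G+1)
$$

with $\eta$ negligible. The corresponding table has norm at most $\Delta+2\eta$.

*Resets.* By Markov's inequality, the set of $y$ for which $\mathcal G(y)$ fails has $\beta$-measure at most $2^{-J}$, except with negligible probability. Outside this set, $z_{ji}(y)\ne0$ with $j\ge1$ forces $G(x_i,y)>2^j/8$. By (3), such $y$ have measure at most $8\cdot2^{-j}$. Thus

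$$
\sum_y\beta(y)|z_{ji}(y)|\le54,
$$

which also holds for $j=0$. Together with (5) and Cauchy–Schwarz, this gives $\|F_j\|^2\le54\cdot192/\kappa^2<1$. So a reset has negligible probability.

Before a reset, (5) always gives $\|F_j\|^2\le M_j$. Also $\mathbb E\|S_ju\|^2=\|u\|_\alpha^2$. Resetting therefore changes $\mathbb EZ_j$ by at most $\kappa\sqrt{M_j\,\mathbb P(\text{reset})}$ in norm, which is negligible. □

### B.2 Fluctuations

We use the intrinsic-dimension Bernstein inequality [18, Theorem 7.3.1]. Let $Y_i$ be independent centered random matrices with $\|Y_i\|\le R$. Suppose $V_1\succeq\sum\mathbb EY_iY_i^*$ and $V_2\succeq\sum\mathbb EY_i^*Y_i$, and put $v=\max\{\|V_1\|,\|V_2\|\}$. Then, for $w\ge\sqrt v+R/3$,

$$
\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge w\Big)\le\frac{4(\operatorname{tr}V_1+\operatorname{tr}V_2)}v\exp\Big(-\frac{w^2/2}{v+Rw/3}\Big).
$$

In operator inequalities, a scalar stands for that multiple of the identity.

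**Lemma 2.** *Let $A_1,\dots,A_q$ be independent random matrices of rank at most $r$ and norm at most $R$. Each of the following holds with probability at least $1-12qre^{-b}$.*

*(a) If $\sum\mathbb EA_iA_i^*$ and $\sum\mathbb EA_i^*A_i$ have norm at most $v$, then $\|\sum(A_i-\mathbb EA_i)\|\le\sqrt{2vb}+3Rb$.*

*(b) If the $A_i$ are positive semidefinite and $W=\sum\mathbb EA_i$, then $\frac12W-10Rb\preceq\sum A_i\preceq\frac32W+10Rb$.*

*Proof.* For (a), use the two uncentered sums as $V_1,V_2$. Each has trace at most $qrR^2$. Add a rank-one term to $V_1$ so that its norm is exactly $v'=\max\{v,R^2\}$. The traces now total at most $3qrv'$. The centered summands have norm at most $2R$. Apply the inequality with $w=\sqrt{2v'b}+\frac43Rb$.

For (b), apply (a) to $BA_iB$, where $B=(W+20Rb)^{-1/2}$. Both parameters can be taken as $1/(20b)$. The deviation is then at most $\sqrt{1/10}+3/20<1/2$. □

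The next lemma explains the choice made in (7). Within a repetition, $F_j$ may depend on the sampled types in any way.

**Lemma 3.** *Fix $j<J$, $m\in\mathcal M$, and a subspace $U\subset L^2(\alpha)$ on which $\|u\|_\infty^2\le2m\|u\|_\alpha^2$. Except with negligible probability:*

*(a) $|(\bar Z_j-\mathbb EZ_j)(u,v)|\le Cb/\sqrt k$ for all unit $u\in U$ and all unit $v$ in the range of $\Pi^Y_{\ge m}$;*

*(b) $|(\mathbb EZ_j)(u,v)|\le Cb/\sqrt k$ for all unit $u\in L^2(\alpha)$ and all unit $v$ in the range of $\Pi_\infty^Y$.*

*Proof.* Drop the index $j$ from $S$, $F$ and $M$. Put $W=\mathbb EF^*F\preceq1$ and $\hat W=\frac1k\sum_tF_t^*F_t$. Lemma 2(b) gives

$$
W\preceq2\hat W+20b/k. \tag{10}
$$

For every unit $u$ and every $v$, Cauchy–Schwarz gives

$$
|(\mathbb EZ_j)(u,v)|^2\le\kappa^2\langle v,Wv\rangle. \tag{11}
$$

Also $\hat W\preceq M\Sigma^Y$. For $v$ as in (b), this yields $\langle v,\hat Wv\rangle\le M/(2m^*)\le1/k$. Now (10) and (11) prove (b).

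For (a), put $\sigma=M/m$, so that $\langle v,\hat Wv\rangle\le\sigma$. Restrict each $S_t$ to $U$. Then $S_t^*S_t$ has mean the identity, and is a sum of $M$ independent rank-one terms of norm at most $2/\sigma$. Lemma 2(b) gives

$$
\max_t\|S_t\|^2\le\frac32+\frac{20b}\sigma,\qquad \Big\|\frac1k\sum_tS_t^*S_t\Big\|\le\frac32+\frac{20b}{\sigma k}. \tag{12}
$$

*Case 1: $\sigma\le b/k$.* Both terms are small separately. Cauchy–Schwarz and (12) give

$$
|\bar Z_j(u,v)|^2\le\kappa^2\Big(\frac32+\frac{20b}{\sigma k}\Big)\sigma\le\frac{22\kappa^2b}k.
$$

By (10) and (11), the same bound holds for $|(\mathbb EZ_j)(u,v)|^2$.

*Case 2: $\sigma>b/k$.* Put

$$
\rho=\min\{1,\sigma\},\qquad\gamma=22b/\rho,\qquad B=(W+\rho)^{-1/2}.
$$

Since $k\ge b$, we have $\gamma\le22k$. By (10) and $W\preceq1$, we have $\|B^{-1}v\|^2\le23\rho$. Consider the independent operators

$$
A_t=\mathbf 1\{\|S_t\|^2\le\gamma\}\,S_t^*F_tB.
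$$

They have rank at most $M$ and satisfy

$$
\|A_t\|^2\le\gamma/\rho,\qquad \mathbb EA_t^*A_t\preceq\gamma BWB\preceq\gamma,\qquad \mathbb EA_tA_t^*\preceq\rho^{-1}\mathbb ES_t^*S_t\preceq\gamma.
$$

Lemma 2(a) therefore gives, simultaneously for all the $u,v$ in question,

$$
\Big|\Big\langle u,\frac1k\sum_t(A_t-\mathbb EA_t)B^{-1}v\Big\rangle\Big|
\le\sqrt{23\rho}\,\Big(\sqrt{\frac{2\gamma b}k}+\frac{3b}k\sqrt{\frac\gamma\rho}\Big)\le\frac{Cb}{\sqrt k}.
$$

On the event (12), all the indicators equal 1. Removing the indicator from the expectation changes it by at most $\mathbb P(\|S_t\|^2>\gamma)^{1/2}$, since $\|F_tv\|\le1$ and $\mathbb E\|S_tu\|^2=1$. This is negligible, and is below $b/\sqrt k$ for large $C_2$. Multiplying by $\kappa$ proves (a). □

### B.3 Proof of the theorems

*Proof of (8).* Let $\mathcal T_1,\mathcal T_2$ be the two block truncations in (7), so that $\hat P/2=\mathcal T_1\bar Z+\mathcal T_2\bar Z'$. Define $(\mathcal T_3Q)(u,v)=Q(\Pi_\infty^Xu,\Pi_\infty^Yv)$. These three maps sum to the identity. With $Q=P^*/2$,

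$$
\begin{aligned}
\hat P/2-Q={}&\mathcal T_1(\bar Z-\mathbb EZ)+\mathcal T_2(\bar Z'-\mathbb EZ')-\mathcal T_3\mathbb EZ\\
&+(\mathcal T_1+\mathcal T_3)(\mathbb EZ-Q)+\mathcal T_2(\mathbb EZ'-Q).
\end{aligned}
$$

Condition on the $Y$-procedures and their data. The ranges of the $\Pi_m^X$ are then fixed and satisfy the analogue of (6). Apply Lemma 3(a) to each of them at every level. Since $\sum_m\|\Pi_m^Xu\|\le\sqrt b\,\|u\|$,

$$
\|\mathcal T_1(\bar Z-\mathbb EZ)\|\le\sqrt b\cdot J\cdot\frac{Cb}{\sqrt k}\le\frac{Cb^{5/2}}{\sqrt k}.
$$

The second term is bounded in the same way by conditioning on the other side. Lemma 3(b) bounds the third term by $Cb^2/\sqrt k$.

For the remaining terms, block triangular truncation with at most $b+1$ blocks increases norms by a factor of at most $C\log b$ [19]. Indeed, halving the index set recursively writes the triangle as a sum of $O(\log b)$ pieces. Each piece consists of blocks with disjoint rows and columns, so its norm is at most that of the original table. By Lemma 1, these terms contribute at most $C\Delta\log b$ plus a negligible quantity.

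The total failure probability is negligible. Choosing $C_1$, and then $C_2$, proves (8). □

*Proof of Theorem 2.* By (3), $G\le2D$ under either hypothesis. Take $J=\lfloor\log_2(2D)\rfloor+4$ and $\omega_j=1$ for $j<J$. Then $j^*+3<J$ everywhere, so $P^*=P$ and $\Delta=0$. Also $b\le C\lambda$. Apply (8) and the counts in Section A.3. □

*Proof of Theorem 1.* Take $J=\lceil C_3\lambda\rceil$ and $\omega_j=1-j/J$, where $C_3$ is a large absolute constant. Then $\Delta\le3/J$, $b\le2C_2J+1$, and $J\ge C_3\epsilon^{-1}\log(1/\epsilon)$. For large $C_3$, (8) therefore gives $\|\hat P-P^*\|\le\epsilon/8$.

Let $d=1-\sum_{x,y}P^*(x,y)$. Since $0\le P^*\le P$,

$$
0\le P(A\times B)-P^*(A\times B)\le d,\qquad |1-\hat m-d|\le\epsilon/8.
$$

This proves coverage for every $P$. It also shows that the intervals have length at most $d+\epsilon/2$, and that the cut-norm error is at most $d+\epsilon/8$.

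It remains to bound $d$. By (3), $j^*\le1+\log_2^+(P/\mu\nu)$. The negative part of $\log_2(P/\mu\nu)$ has mean at most $\max_{0<r\le1}r\log_2(1/r)<1$ under $P$. Hence

$$
d=\frac1J\sum_{x,y}P(x,y)\,j^*(x,y)\le\frac{I(X;Y)+2}J.
$$

If $I(X;Y)\le I$ and $C_3$ is large, this is at most $\epsilon/2$. □

## C Identifiability and lower bounds

### C.1 The link remains unidentified

**Proposition.** *Fix any $L<n$ procedures of each kind. There are distributions $P_+,P_-\le2/n^2$ with uniform marginals that give the same distribution of data, while*

$$
\|P_+-P_-\|_\square\ge\frac12\Big(1-\frac{L+1}n\Big)^2.
$$

*Proof.* Consider the vectors in $[-1,1]^n$ that are orthogonal to the constant vector and to all the $X$-procedures. A vertex $u$ of this polytope has at least $n-L-1$ coordinates equal to $\pm1$. Choose $v$ in the same way for the $Y$-procedures. The distributions $P_\pm(x,y)=(1\pm u_xv_y)/n^2$ give identical means in (1), for procedures of both kinds. On $\{u>0\}\times\{v>0\}$ they differ by $\|u\|_1\|v\|_1/(2n^2)$. □

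So bounds computed from the identified set, as in [1], cannot give the short intervals of Theorem 1.

### C.2 Lower bounds

Here a design may be randomized and adaptive, and it knows the marginals. It runs at most $L_X$ and $L_Y$ procedures of the two kinds, each once. It measures at most $N$ cells in expectation under every distribution considered.

**Theorem 3.** *There are absolute constants $c,D_0>0$ such that the following hold for $n\ge2$ and for every design and estimator.*

*(a) If $L_X,L_Y\le n/12$, then some $P\le2/n^2$ with uniform marginals satisfies*

$$
\mathbb E\|\hat P-P\|_\square\ge\frac c{\sqrt{1+\min\{L_X,L_Y\}}}.
$$

*This holds even if the procedures return their exact means.*

*(b) Some $P\le2/n^2$ with uniform marginals satisfies $\mathbb E\|\hat P-P\|_\square\ge c\min\{1,\sqrt{n/N}\}$. This holds even if both types of each measured cell are revealed.*

*(c) For each integer $D$ with $D_0\le D\le n$, there are marginals $\mu,\nu$ with the following property. If the cut-norm error is below $1/16$ with probability at least $1/2$ for every $P\le D\mu\nu$ with these marginals, then*

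$$
(L_X+L_Y)\log(2+N/n)\ge c\log D.
$$

The distributions in (a) and (b) have mutual information at most one bit. Those in (c) have at most $\log_2D$ bits.

*Proof.* Parts (a) and (b) use the same family. Let $q=\lfloor n/2\rfloor$, let $1\le r\le n/2$ be an integer, and let $w=\lfloor n/(2r)\rfloor\ge n/(4r)$. Label $2q$ of the $X$-types as $(i,\sigma)$, with $i\le q$ and $\sigma=\pm1$. Choose disjoint sets $B_{a,\sigma'}$ of $w$ $Y$-types each, with $a\le r$ and $\sigma'=\pm1$. For $\theta\in[-1,1]^{q\times r}$, let

$$
P_\theta\big((i,\sigma),y\big)=\frac{1+\sigma\sigma'\theta_{ia}}{n^2}\qquad(y\in B_{a,\sigma'}),
$$

and let all other entries be $1/n^2$. The marginals are uniform.

An estimate $\hat P$ gives an estimate

$$
\hat\theta_{ia}=\frac{n^2}{4w}\sum_{\sigma,\sigma'}\sigma\sigma'\,\hat P\big(\{(i,\sigma)\}\times B_{a,\sigma'}\big).
$$

For sign vectors $\xi,\zeta$, put $u(i,\sigma)=\sigma\xi_i$, put $v=\sigma'\zeta_a$ on $B_{a,\sigma'}$, and set both to zero elsewhere. Then

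$$
4\|\hat P-P_\theta\|_\square\ge(\hat P-P_\theta)(u,v)=\frac{4w}{n^2}\,\xi^\top(\hat\theta-\theta)\zeta.
$$

Maximize over $\xi$ and average over uniform $\zeta$. Khintchine's inequality gives $\mathbb E|\langle z,\zeta\rangle|\ge\|z\|_1/\sqrt{3r}$ for $z\in\mathbb R^r$. Hence, with entrywise norms,

$$
\|\hat P-P_\theta\|_\square\ge\frac{\|\hat\theta-\theta\|_1}{4\sqrt3\,n\,r^{3/2}}. \tag{13}
$$

Clipping $\hat\theta$ to the cube only decreases the right side, so we do so.

*(a)* By symmetry assume $L_Y\le L_X$. Take $r=\max\{1,4L_Y\}$ and $d=qr$. An $X$-procedure reveals at most $r$ linear functionals of $\theta$, and a $Y$-procedure reveals at most $q$. The total is at most $rL_X+qL_Y\le d/2$.

Fix the design's internal randomness, and extend it to all possible values of these functionals. Under a standard Gaussian prior, the posterior of $\theta$ is standard Gaussian on an affine subspace of dimension $d'\ge d/2$. So for $\eta=10^{-5}$,

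$$
\mathbb P\big(\|\hat\theta-\theta\|_2^2\le\eta d\big)\le\mathbb P(\chi^2_{d'}\le\eta d)\le(2e\eta)^{d/4}.
$$

The uniform density on the cube is at most $(\pi e/2)^{d/2}$ times the Gaussian density. Under the uniform prior, this event therefore has probability at most $10^{-3d/4}<1/4$. Since $\|\hat\theta-\theta\|_1\ge\frac12\|\hat\theta-\theta\|_2^2$, we get $\mathbb E\|\hat\theta-\theta\|_1\ge cqr$. Now apply (13).

*(b)* Take $r=1$ and $\theta$ uniform on $\{\pm t\}^q$, where $t=\min\{\frac12,\sqrt{q/(12N)}\}$. The Kullback–Leibler divergence between Poisson laws of means $a$ and $a'$ is at most $(a-a')^2/a'$. When $\theta_i$ is flipped, this is at most $6t^2a$ for each affected count.

By the chain rule, the divergence of the whole experiment is at most $6t^2$ times the expected number of measured cells with $X\in\{(i,\pm1)\}$. Summing over $i$ gives at most $6t^2N$. By Pinsker's inequality, the average total variation distance between neighboring hypotheses is at most $\sqrt{3t^2N/q}\le\frac12$. Assouad's lemma gives $\mathbb E\|\hat\theta-\theta\|_1\ge qt/2$. Apply (13).

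*(c)* Take uniform marginals on $n'=D\lfloor n/D\rfloor\ge n/2$ types. Fix a labeling $\psi$ of these $Y$-types by $D$ labels, each used equally often. For every such labeling $\pi$ of the $X$-types, let

$$
P_\pi(x,y)=\frac D{n'^2}\,\mathbf 1\{\pi(x)=\psi(y)\}.
$$

There are at least $(D/e)^{n'}$ labelings $\pi$.

Test $P_\pi-P_{\pi'}$ against $u=\zeta_{\pi(x)}$ and $v=\zeta_{\psi(y)}$, for uniform random signs $\zeta$. The mean is the fraction of types on which $\pi$ and $\pi'$ disagree. So $\|P_\pi-P_{\pi'}\|_\square$ is at least a quarter of that fraction. Any one estimate is therefore within $1/16$ of at most $2^{n'}D^{n'/2}$ of the $P_\pi$. By Fano's inequality, for uniform $\pi$ the data must carry at least

$$
\frac{n'}2\log\frac{\sqrt D}{2e}-\log2\ \ge\ cn'\log D
$$

nats about $\pi$, provided $D_0$ is large.

Given the internal randomness, the data are a list of $Ln'$ nonnegative integers with expected sum at most $N$, where $L=L_X+L_Y$. A nonnegative integer variable with mean $a$ has entropy at most $\log(e+ea)$. By concavity, the data have entropy at most $Ln'\log(e+2eN/n)$. Comparing the two bounds proves (c). □

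## D Extensions

**Real-valued measurements.** Quantizing $X$ and $Y$ separately cannot increase their mutual information or their maximal density ratio. If two real-valued or vector-valued measurements have mutual information at most $I$, Theorem 1 applies to every finite quantization with the same bound on the number of procedures. A finer resolution requires finer selection and more cells, but no more experiments.

**Unknown marginals.** The construction uses the marginals only through the inequalities $\mu\le2\alpha$ and $\alpha\ge1/(2n)$, and their counterparts for $\beta$. Suppose we first measure $Cn\log(n/\delta)$ unselected cells with each technique. A Chernoff bound gives $\mu\le2\hat\mu+1/n$ and $\nu\le2\hat\nu+1/n$, except with probability $\delta$. We may then take $\alpha=(2\hat\mu+1/n)/3$, define $\beta$ likewise, and replace the normalizing constant 2 by 3. The cut-norm guarantees of Theorems 1 and 2 follow with failure probability $2\delta$, provided the experimenter controls the intensities $s$ in (1).
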